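# HIDDEN CONVEXITY AND RIGIDITY OF NONEXPANSIVE RAAR MAPPINGS RELATIVE TO AN AFFINE AND A PROX-REGULAR SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luke's convergence theorem for Relaxed Averaged Alternating Reflections (RAAR), applied to a convex set $A$ and a prox-regular set $B$, assumes that the RAAR mapping is firmly nonexpansive near a fixed point. We ask what this forces on the sets, for fixed points within the reach of $B$. In a Hilbert space, plain nonexpansiveness already makes the projection of the fixed point onto $B$ a local best approximation point. If $A$ is affine and the gap is less than twice the reach, the mapping is locally nonexpansive for some relaxation parameter if and only if the least squares objective is locally convex. Firm nonexpansiveness is far more restrictive. We classify the $C^2$ manifolds in Euclidean space for which it holds at a point of intersection with an affine $A$. A closed connected analytic manifold qualifies only if it is a cylinder whose curved factor is orthogonal to $A$. At a solution of a feasibility problem in product space form, it forces every set to be locally convex. It fails at every exact solution of discrete phase retrieval with a convex conic object constraint and at least one nonzero measured complex coefficient. For exact solutions, this settles a question left open by Luke.

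**Keywords:** best approximation pair, prox-regular, relaxed averaged alternating reflections, firmly nonexpansive, variational convexity, phase retrieval.

**AMS subject classifications.** 90C26, 47H09, 49J53, 53A07, 65K05

## 1. Introduction.

The RAAR algorithm seeks nearest points of two sets $A$ and $B$ by iterating
$$V_\beta:=\tfrac{\beta}{2}(R_AR_B+I)+(1-\beta)P_B,\qquad \beta\in\,]0,1[, \tag{1.1}$$
where $P_C$ is the projector onto $C$ and $R_C:=2P_C-I$. For two convex sets $V_\beta$ is firmly nonexpansive. Luke [12, Theorem 3.12] extended the resulting convergence theory to a prox-regular $B$ by assuming that this property persists near a fixed point. In [12, Section 4] he called for sufficient conditions and left the verification for phase retrieval open.

We ask the converse question: *how nonconvex can $B$ be if the assumption holds?* The answer is not obvious, because an expansion produced by $R_B$ can be undone by the step toward $A$ that follows it.

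In Section 2 we treat plain nonexpansiveness in a Hilbert space, at fixed points within the reach of $B$. Theorem 2.1 shows that it implies local optimality for every closed convex $A$. The main result of the section, Theorem 2.4, concerns an affine $A$ and a gap smaller than twice the reach. It identifies nonexpansiveness for some $\beta$ with local convexity of the least squares objective of [12],
$$J:=\tfrac14\big(\operatorname{dist}_A^2+\operatorname{dist}_B^2\big).$$
At a point of $A\cap B$, convexity of $J$ even makes every $V_\beta$ locally $\alpha$-averaged for every $\alpha>1/2$.

In Section 3 we turn to the endpoint $\alpha=1/2$, which is firm nonexpansiveness. For an affine $A$ in Euclidean space, Theorem 3.1 shows that the property survives when $\beta$ is decreased. In the same setting the main result, Theorem 3.3, lists all $C^2$ manifolds that have the property at a point of $A\cap B$. Theorem 3.5 treats the product space formulation, with no smoothness assumption.

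Work after [12] has avoided the assumption. One approach combines almost averaged mappings with regularity conditions such as metric subregularity [9, 14, 13, 6]. Another combines a merit function with the Kurdyka–Łojasiewicz inequality [11, 19]. Our convergence result, Corollary 2.5, needs neither and holds in infinite dimensions, though it gives no rate. Sufficient conditions in which one term of a splitting compensates for the nonconvexity of the other appear in [1, 7].

The closest necessary and sufficient conditions that we know concern a single proximal mapping. There, under the usual regularity assumptions, nonexpansiveness, averagedness and firm nonexpansiveness coincide and express convexity or its local form, variational convexity [18, 15, 10]. For RAAR with an affine $A$, the first two still express a hidden convexity, but the third does not reduce to it.

Phase retrieval shows the difference. At an exact solution with a conic object constraint the assumption of [12] fails (Theorem 3.6). Yet if the constraint is a subspace and the solution is nondegenerate, $V_\beta$ is locally $\alpha$-averaged for all $\alpha>1/2$.

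### 1.1. Basic Tools and Notation.

Throughout, $\mathcal H$ is a real Hilbert space, $A$ is nonempty, closed and convex, and $B$ is closed with proximal normal cone $N_B$. "Near a point" means on some neighborhood of it.

A point $f\in B$, with *gap vector* $g:=f-P_Af$, is *critical* if $-g\in N_B(f)$. It is a *local best approximation point* if it minimizes $\operatorname{dist}_A$ on $B$ locally. Points of $A\cap B$ are critical with $g=0$. The following assumption is in force throughout.

**Assumption 1.1** (reach $\rho$ near $f$). *The point $f$ is critical, and for some $\rho,\delta>0$ the set*
$$\Omega:=\{b+u \mid b\in B,\ |b-f|<\delta,\ u\in N_B(b),\ |u|<\rho\}$$
*is open, $P_B(b+u)=\{b\}$ for all such $b$ and $u$, and $P_B$ is locally Lipschitz on $\Omega$.*

The conditions on $\Omega$ hold for some $\rho$ whenever $B$ is prox-regular at $f$. They hold for a given $\rho$ when $B$ is uniformly prox-regular with that radius [17].

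The convex function $\frac12|x|^2-\frac12\operatorname{dist}_B^2(x)=\sup_{b\in B}(\langle x,b\rangle-\frac12|b|^2)$ has $P_B$ as a continuous selection of its subdifferential on $\Omega$. Hence $P_B$ is its gradient there, $P_B$ is monotone, and
$$\nabla\tfrac12\operatorname{dist}_B^2=I-P_B\quad\text{on }\Omega. \tag{1.2}$$

Put
$$\gamma:=\frac{\beta}{1-\beta},\qquad x_\beta:=f-\gamma g,\qquad Q=Q_\beta:=I-2\beta(I-P_A).$$
We call $\beta$ *admissible* if $\gamma|g|<\rho$. When $g=0$, every $\beta$ is admissible. From (1.1),
$$2V_\beta-I=QR_B. \tag{1.3}$$

With $x\in\Omega$ we associate
$$b:=P_Bx,\quad u:=x-b,\quad w:=\beta(I-P_A)(b-u),\quad y:=b-u-w,\quad r:=x-V_\beta x.$$
Then $V_\beta x=b-w$ and $P_Ay=P_A(b-u)$, so
$$r=u+w=b-y,\qquad w=\gamma(y-P_Ay). \tag{1.4}$$
For admissible $\beta$ and $x=x_\beta$ we get $w=\gamma g=-u$, so $x_\beta$ is a fixed point.

We write $\Delta$ for the difference of a quantity between two points $x,x'\in\Omega$. Since $x-r=y+u$, (1.4) gives
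$$\langle\Delta r,\Delta x\rangle=|\Delta r|^2+\langle\Delta u,\Delta b\rangle+\langle\Delta w,\Delta y\rangle. \tag{1.5}$$
If $|u|,|u'|<\sigma\rho$ with $\sigma<1$, monotonicity of $P_B$ at $b+u/\sigma$ and $b'+u'/\sigma$ gives
$$\langle\Delta b,\Delta x\rangle\ge(1-\sigma)|\Delta b|^2. \tag{1.6}$$

The mapping $V_\beta$ is *$\alpha$-averaged* on a set if $\langle\Delta r,\Delta x\rangle\ge|\Delta r|^2/(2\alpha)$ there. The case $\alpha=1$ is nonexpansiveness. The case $\alpha=1/2$ is firm nonexpansiveness, which is equivalent to nonexpansiveness of $QR_B$.

When $A$ is affine we place the origin in $A$, write $L$ for the resulting subspace, and let $\Pi$ be the projector onto $L^\perp$. Then
$$Q=I-2\beta\Pi,\qquad r=Qu+\beta\Pi x. \tag{1.7}$$
Since our statements are local, those for affine $A$ also apply when $f$ lies in the relative interior of a convex $A$ in Euclidean space.

## 2. Nonexpansiveness and Hidden Convexity.

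### 2.1. Convex Sets.

**Theorem 2.1** (nonexpansiveness implies optimality). *Let $A$ be closed and convex and let $\beta$ be admissible. If $V_\beta$ is nonexpansive near $x_\beta$, then $f$ is a local best approximation point.*

*Proof.* We connect $f$ to a nearby point $c$ through the critical points of a family of regularized problems, and follow the critical values.

Choose a closed ball $\mathbb B\subset\Omega$ with center $x_\beta$ and radius $\eta$ on which $V_\beta$ is nonexpansive and (1.6) holds. For $t\in\,]0,1]$ and $c\in\mathcal H$ define
$$M(x):=r+t(b-c),\qquad x\in\mathbb B.$$
By (1.4), $\Delta x=\Delta b+\Delta r-\Delta w$ and $|\Delta w|\le\gamma|\Delta b-\Delta r|$. Thus $|\Delta x|\le(1+\gamma)(|\Delta b|+|\Delta r|)$, and
$$\langle\Delta M,\Delta x\rangle\ge\tfrac12|\Delta r|^2+t(1-\sigma)|\Delta b|^2\ge t\kappa|\Delta x|^2 \tag{2.1}$$
with $\kappa>0$ independent of $t$ and $c$.

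Since $M$ is Lipschitz and strongly monotone, its variational inequality on $\mathbb B$ has a unique solution $x(t,c)$. From $M(x_\beta)=t(f-c)$ and (2.1) we get $|x(t,c)-x_\beta|\le|c-f|/\kappa$. Restrict $c$ to $|c-f|<\kappa\eta$. Then $x(t,c)$ is interior to $\mathbb B$, so it is a zero of $M$. By (2.1) it is locally Lipschitz in $(t,c)$, and $x(t,f)=x_\beta$.

Let $\varphi:=\frac\gamma2\operatorname{dist}_A^2$ and
$$\Gamma(t,c,b):=\varphi(c)+\frac{\varphi\big(c+(1+t)(b-c)\big)-\varphi(c)}{1+t}+\frac t2|b-c|^2 .$$
At $x=x(t,c)$ we have $y=b-r=c+(1+t)(b-c)$ and $w=\nabla\varphi(y)$. Therefore
$$\nabla_b\Gamma=w-r=-u,\qquad \nabla_c\Gamma=\tfrac{t}{1+t}\big(\nabla\varphi(c)-\nabla\varphi(y)\big)-t(b-c).$$
In particular $|\nabla_c\Gamma|\le t(1+\gamma)|b-c|$. Also $\partial_t\Gamma\ge0$, because difference quotients of a convex function are nondecreasing.

Set $v(t,c):=\Gamma(t,c,P_Bx(t,c))$. As $(t,c)$ runs through a segment with parameter $s$, the point $b(s)$ traces a Lipschitz curve in $B$. The function $s\mapsto|x(s_0)-b(s)|^2$ is minimal at $s_0$, so $\langle u,\dot b\rangle=0$ almost everywhere. The motion of $b$ therefore contributes nothing to the derivative of $v$. It follows that $v$ is nondecreasing in $t$, and that for some constant $C$,
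$$v(t,c)\ge v(t,f)-Ct=\varphi(f)-Ct.$$
Letting $t\downarrow0$ gives $v(1,c)\ge\varphi(f)$.

Now let $c\in B$ and $x=x(1,c)$. The function $\Gamma(1,c,\cdot)$ is strongly convex with modulus one, so
$$\varphi(c)=\Gamma(1,c,c)\ge v(1,c)-\langle u,c-b\rangle+\tfrac12|c-b|^2\ge v(1,c).$$
The last inequality is $|x-c|\ge|x-b|$. Hence $\varphi(c)\ge\varphi(f)$. □

**Remark 2.2.** Being a fixed point is not enough. Let $B$ be the unit circle, $A=\{(-\frac12,0)\}$ and $f=(1,0)$. Then $x_\beta$ is fixed for $\gamma<2/3$, although $f$ is the point of $B$ farthest from $A$. The inclusion (3.5a) in [12, Lemma 3.8] thus needs a further hypothesis. Theorem 2.1 shows that, within the reach of $B$, the hypothesis of [12, Theorem 3.12] suffices. Prox-regularity of $B-A$ [12, Assumption 3.4] is not used.

### 2.2. Affine Sets.

For affine $A$ the relevant geometric condition is
$$\langle\nu,b'-b\rangle\le\tfrac12|\Pi(b'-b)|^2\quad\text{for all } b,b'\in B \text{ near } f \text{ and all } \nu\in N_B(b)\text{ near }-g. \tag{2.2}$$
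This is the inequality of prox-regularity, with displacement along $A$ not counted on the right. We relate it to the weighted objectives
$$J_t:=\tfrac12\operatorname{dist}_B^2+\frac{t}{2(1-t)}\operatorname{dist}_A^2,\qquad 0<t<1,$$
of which $J_{1/2}=2J$. The next lemma is a variant of the characterization of variational convexity by Moreau envelopes [10].

**Lemma 2.3.** *Let $A$ be affine and $0<t<1$.*

(a) *If $J_t$ is convex near $f-\lambda g$ for some $\lambda\ge t$ with $\lambda|g|<\rho$, then (2.2) holds.*

(b) *If (2.2) holds and $t|g|<\rho$, then $J_t$ is convex near $f-tg$.*

*Proof.* (a) Take $b,b',\nu$ as in (2.2), and put
$$u:=\lambda\nu,\qquad x:=b+u,\qquad d:=b'-b,\qquad h:=d-t\Pi d.$$
Both $x$ and $x+h$ are near $f-\lambda g$, so $J_t(x+h)\ge J_t(x)+\langle\nabla J_t(x),h\rangle$. Insert $\operatorname{dist}_B(x+h)\le|u+h-d|$ and expand the squares. This leaves
$$\lambda\langle\nu,d\rangle\le\tfrac12|h-d|^2+\frac{t}{2(1-t)}|\Pi h|^2=\frac t2|\Pi d|^2 .$$

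(b) For $x$ near $f-tg$, the pair $(b,u/t)$ is near $(f,-g)$. Adding two copies of (2.2) gives $\langle\Delta u,\Delta b\rangle\ge-t|\Pi\Delta b|^2$. Hence
$$\langle\Delta\nabla J_t,\Delta x\rangle\ge-t|\Pi\Delta x-\Pi\Delta u|^2+|\Delta u|^2+\frac t{1-t}|\Pi\Delta x|^2\ge0,$$
where the last step uses
$$|p+p'|^2\le\frac{|p|^2}{t}+\frac{|p'|^2}{1-t}. \tag{2.3}$$
So $\nabla J_t$ is monotone near $f-tg$. □

**Theorem 2.4** (characterization of nonexpansiveness). *Let $A$ be affine and $|g|<2\rho$. The following are equivalent.*

(i) *For some admissible $\beta$, $V_\beta$ is nonexpansive near $x_\beta$.*

(ii) *$J$ is convex near the midpoint $f-g/2$.*

(iii) *Condition (2.2) holds.*

(iv) *For each $\alpha\in\,]\frac12,1[$ there is $\beta_0>0$ such that, for all $\beta<\beta_0$, $V_\beta$ is $\alpha$-averaged near $x_\beta$.*

(v) *For every admissible $\beta<1/2$, $V_\beta$ is firmly nonexpansive near $x_\beta$ in the equivalent norm $|x|_\beta:=\langle Q^{-1}x,x\rangle^{1/2}$.*

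*If $g=0$, one can take $\beta_0=1$ in* (iv).

*Proof.* Lemma 2.3 with $t=\lambda=1/2$ gives (ii)⇔(iii).

(i)⇒(iii). Let $U\subset\Omega$ be an open ball about $x_\beta$ on which $V_\beta$ is nonexpansive and $I-P_B$ is $\ell$-Lipschitz. Then $r$ is monotone on $U$. Any two points of $U$ lie in a plane parallel to unit vectors $e_1\in L$ and $e_2\in L^\perp$. (If $L$ or $L^\perp$ is trivial, omit that coordinate.)

On this plane $\frac12\operatorname{dist}_B^2$ has a symmetric Hessian $H$ almost everywhere in $U$, with entries bounded by $\ell$. Put $q:=1-2\beta$. By (1.7), the component of $r$ in the plane has Jacobian
$$\begin{pmatrix}H_{11}&H_{12}\\ qH_{12}&qH_{22}+\beta\end{pmatrix}.$$
Its symmetric part is positive semidefinite, that is,
$$H_{11}\ge0,\qquad qH_{22}+\beta\ge0,\qquad H_{11}(qH_{22}+\beta)\ge(1-\beta)^2H_{12}^2 .$$
Consequently $H+\operatorname{diag}(0,k)\succeq0$ whenever
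$$H_{22}+k\ge\frac{qH_{22}+\beta}{(1-\beta)^2}.$$
For $\beta<1/2$ this holds with $k=\beta/q$, since $0<q\le(1-\beta)^2$. For $\beta\ge1/2$ it holds with $k=\ell+(\ell+1)/(1-\beta)^2$.

The number $k$ does not depend on the plane, so $J_t$ is convex on $U$ for $t=k/(1+k)$. In the first case $t=\gamma$, and in the second $t<1\le\gamma$. Lemma 2.3(a) applies with $\lambda=\gamma$.

(iii)⇒(iv). Choose $\theta\in\,]0,1[$ so that $-g/\theta$ is interior to the neighborhood of $-g$ in (2.2). Every $\theta$ close to $1$ will do, and every $\theta\in\,]0,1[$ will do if $g=0$. Since $N_B(b)$ is a cone, for $x$ near $x_\beta$ we may apply (2.2) with $\nu=u/(\gamma\theta)$. This gives $\langle\Delta u,\Delta b\rangle\ge-\gamma\theta|\Pi\Delta b|^2$. By (1.5), for every admissible $\beta$ and all points near $x_\beta$,
$$\langle\Delta r,\Delta x\rangle\ge|\Delta r|^2+\gamma\big(|\Pi\Delta y|^2-\theta|\Pi\Delta b|^2\big)\ge\Big(1-\frac{\gamma\theta}{1-\theta}\Big)|\Delta r|^2 . \tag{2.4}$$
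The second inequality is (2.3) applied to $\Delta b=\Delta y+\Delta r$. The coefficient exceeds $1/(2\alpha)$ when $\beta$ is small. If $g=0$, we may instead fix any $\beta$ and take $\theta$ small.

(iv)⇒(i) is immediate.

(iii)⇔(v). For $\beta<1/2$, (1.7) reads $r=Q\nabla J_\gamma$. So $r$ is the gradient of $J_\gamma$ for the inner product of $|\cdot|_\beta$. This gradient structure is known from the Douglas–Rachford envelope [16]. If (v) holds, this gradient is monotone, so $J_\gamma$ is convex near $x_\beta$ and Lemma 2.3(a) gives (iii).

Conversely, (iii) makes $J_\gamma$ convex on a ball about $x_\beta$. The function
$$\tfrac12|x|_\beta^2-J_\gamma(x)=\Big(\tfrac12|x|^2-\tfrac12\operatorname{dist}_B^2(x)\Big)+\frac{\beta}{2q}|\Pi x|^2$$
is convex too. In the new inner product, $\psi:=\frac12|\cdot|_\beta^2-2J_\gamma$ has gradient $2V_\beta-I$, and on every plane its Hessian lies between $-I$ and $I$ almost everywhere in the ball. Apply this to a plane through two given points that is parallel to the difference of the gradients at those points. It shows that $2V_\beta-I$ is nonexpansive for $|\cdot|_\beta$. □

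**Corollary 2.5** (inexact RAAR under hidden convexity). *Let $A$ be affine, let $|g|<2\rho$, and let $J$ be convex near $f-g/2$. Let $\beta$ be admissible, with $\beta<1/2$ if $g\ne0$. Suppose that $x_{n+1}=V_\beta x_n+\epsilon_n$ and that $|x_0-x_\beta|+\sum|\epsilon_n|$ is small enough. Then there is a local best approximation point $f_*$ with gap vector $g$ such that*
$$x_n\rightharpoonup f_*-\gamma g,\qquad P_Bx_n\rightharpoonup f_*,\qquad P_Bx_n-P_AP_Bx_n\to g .$$

*Proof.* Use the norm $|\cdot|$ if $g=0$ and $|\cdot|_\beta$ otherwise. By Theorem 2.4, $V_\beta$ is averaged on a small closed ball $\mathbb B$ about $x_\beta$, and the iterates stay in $\mathbb B$. They are therefore inexact iterates of $V_\beta P_{\mathbb B}$, which is averaged on $\mathcal H$. For an averaged mapping with a fixed point, iterates with summable errors converge weakly to a fixed point $x_*$, and the residuals $r_n$ tend to zero [4].

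Apply the first inequality of (2.4) to $x_n$ and $x_\beta$. Since $b_n-y_n=r_n\to0$ and $\theta<1$, we obtain $\Pi b_n\to\Pi f=g$. Hence $u_n=r_n-\gamma\Pi y_n\to-\gamma g$.

The same inequality at $x_*$ shows that $f_*:=P_Bx_*$ has gap vector $g$ and that $x_*=f_*-\gamma g$. Thus $b_n=x_n-u_n\rightharpoonup f_*$. By Theorem 2.1, $f$ is a local best approximation point. So is $f_*$, which is close to $f$ and at the same distance from $A$. □

**Example 2.6.** Let $\mathcal H=L\times\mathbb R^2$, $A=L\times\{0\}$ and $B=\{x\mid x_3\ge\phi(x_1)-x_2^2\}$, where $\phi$ is any continuous convex function with $\phi(0)=0$. The subgradient inequality gives $\langle\nu,b'-b\rangle\le|\nu|(b_2'-b_2)^2$ for $\nu\in N_B(b)$. So the nonconvex set $B$ is prox-regular and satisfies (2.2) at $f=0$. Corollary 2.5 applies however flat $\phi$ may be.

## 3. Firm Nonexpansiveness and Rigidity.

### 3.1. Dependence on the Relaxation Parameter.

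Decreasing $\beta$ moves the fixed point toward $B$, where $R_B$ expands less. But it can also weaken the contraction of $Q$. For affine $A$ the first effect always makes up for the second.

**Theorem 3.1** (monotonicity in $\beta$). *Let $\mathcal H$ be Euclidean, $A$ affine and $\beta$ admissible. If $V_\beta$ is firmly nonexpansive near $x_\beta$, then $V_{\beta'}$ is firmly nonexpansive near $x_{\beta'}$ for all $\beta'<\beta$. If $g=0$, this holds for all $\beta'\in\,]0,1[$.*

*Proof.* Let $\beta'<\beta$, $\lambda:=\gamma'/\gamma$, $s:=(1-\lambda)/(1+\lambda)$ and $\mu(t):=(t+s)/(1+st)$. The map $\Lambda:b+u\mapsto b+\lambda u$ is bi-Lipschitz from a neighborhood of $x_\beta$ onto one of $x_{\beta'}$. It satisfies
$$\Lambda=\tfrac{1+\lambda}2(I+sR_B),\qquad R_B\Lambda=\tfrac{1+\lambda}2(R_B+sI).$$

For almost every $x$, $R_B$ is differentiable at both $x$ and $\Lambda x$. As $P_B$ is the gradient of a convex function, $W:=R_B'(x)$ is symmetric and $W\succeq-I$. The chain rule gives $R_B'(\Lambda x)=\mu(W)$. The eigenvalues of $Q$ are $1$ and $(1-\gamma)/(1+\gamma)$, so we also have $Q_{\beta'}=\mu(Q)$. It remains to show that
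$$\|QW\|\le1\quad\Longrightarrow\quad\|\mu(Q)\mu(W)\|\le1 .$$

For symmetric matrices, $\|XY\|^2=\|YX^2Y\|=\|XY^2X\|$ is monotone in $X^2$ and in $Y^2$. Moreover $|\mu(t)|\le\mu(|t|)$ for $t\ge-1$. We may therefore replace $Q$ and $W$ by their absolute values $X$ and $Y$. Replacing $Y$ by $(Y+\epsilon I)/(1+\epsilon)$ and letting $\epsilon\downarrow0$, we may assume $Y$ invertible. The hypothesis is then $X^2\preceq Y^{-2}$.

By Loewner's theorem [2, Chapter V], a continuous real function on $[0,\infty[$ is operator monotone if it extends analytically to $\mathbb C\setminus\,]-\infty,0]$ and maps the upper half plane into itself. Since $\mu$ maps the open first quadrant into itself, this applies to $t\mapsto\mu(\sqrt t)^2$. Using $\mu(1/t)=1/\mu(t)$, we get
$$\mu(X)^2\preceq\mu(Y^{-1})^2=\mu(Y)^{-2},$$
as required.

If $g=0$, all the fixed points equal $f$, and $|Q_{\beta''}h|\le|Q_{\beta'}h|$ whenever $\beta'\le\beta''\le1-\beta'$. Taking $\beta'$ small proves the last assertion. □

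The rigidity results below rest on a transposed form of the hypothesis.

**Lemma 3.2.** *Let $A$ be affine and let $V_\beta$ be firmly nonexpansive on an open ball $U\subset\Omega$. Then $|R_B(x+e)-R_Bx|\le|e|$ whenever $e\in L$ and $x,x+e\in U$.*

*Proof.* By (1.2), $R_B=\nabla\phi$ with $\phi:=\frac12|\cdot|^2-\operatorname{dist}_B^2$. Since $Q$ is symmetric and $Qe=e$, for small $h$ we have
$$\phi(x+e+h)-\phi(x+h)-\phi(x+e)+\phi(x)=\int_0^1\langle e,\,QR_B(x+te+h)-QR_B(x+te)\rangle\,dt\le|e||h|.$$
The left side equals $\langle R_B(x+e)-R_Bx,h\rangle+o(|h|)$. □

### 3.2. Manifolds.

In this subsection $\mathcal H$ is Euclidean, $A=L$ is a subspace, and $B$ is a $C^2$ submanifold without boundary near $f=0\in A\cap B$.

Let $T_b$ be the tangent space and $\mathrm{II}_b$ the second fundamental form at $b$. For a normal vector $u$, define the symmetric operator $S_u$ on $T_b$ by $\langle S_uX,Y\rangle=\langle u,\mathrm{II}_b(X,Y)\rangle$. For $e\in L$ put $\tau_e(b):=P_{T_b}e$ and $e^\perp:=e-\tau_e(b)$.

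We use two standard consequences of the Gauss and Weingarten formulas. First, $R_B$ is $C^1$ near $0$, with
$$R_B'(b+u)=(I+S_u)(I-S_u)^{-1}\ \text{ on }T_b,\qquad R_B'(b+u)=-I\ \text{ on }T_b^\perp. \tag{3.1}$$
Second, the derivative of $\tau_e$ in a direction $X\in T_b$ is
$$D_X\tau_e=S_{e^\perp}X+\mathrm{II}_b(X,\tau_e). \tag{3.2}$$
A normal vector field along a submanifold is *parallel* if its derivatives are tangent to that submanifold.

**Theorem 3.3** (classification). *In this setting the following are equivalent.*

(i) *$V_\beta$ is firmly nonexpansive near $0$ for some $\beta\in\,]0,1[$.*

(ii) *$V_\beta$ is firmly nonexpansive near $0$ for every $\beta\in\,]0,1[$.*

(iii) *$\mathrm{II}_b(\tau_e(b),\cdot)=0$ for all $e\in L$ and all $b\in B$ near $0$.*

(iv) *There are a $C^2$ submanifold $Z\subset L^\perp$ through $0$, orthonormal vectors $e_1,\dots,e_k\in L$ with $k\ge0$, and $C^1$ parallel normal fields $\xi_1,\dots,\xi_k:Z\to L^\perp$ such that*
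$$(z,t)\mapsto z+\sum_{i=1}^kt_i\big(e_i+\xi_i(z)\big) \tag{3.3}$$
*is a $C^1$ diffeomorphism from a neighborhood of $(0,0)$ in $Z\times\mathbb R^k$ onto a neighborhood of $0$ in $B$.*

*In this case the principal angles between $L$ and $T_b$ are constant near $0$.*

*Proof.* (i)⇒(iii). Let $u$ be a small normal vector at $b$ and put $W_\pm:=R_B'(b\pm u)$. By (3.1) these symmetric matrices are inverse to each other. Lemma 3.2 gives $|W_\pm e|\le|e|$ for $e\in L$, so
$$|W_+e-W_-e|^2=|W_+e|^2+|W_-e|^2-2|e|^2\le0 .$$
But $(W_+-W_-)e=4(I-S_u^2)^{-1}S_u\tau_e$. Thus $S_u\tau_e=0$ for all small normal $u$, which is (iii).

(iii)⇒(ii). Let $W:=R_B'(x)$. By (3.1) and (iii), $W^2e=e$ for $e\in L$. Also $\|W\|\to1$ as $x\to0$, so $|1-2\beta|\,\|W\|\le1$ near $0$. For $e\in L$ and $h\in L^\perp$ we have $\langle We,Wh\rangle=\langle e,h\rangle=0$, and hence
$$|WQ(e+h)|^2=|e|^2+(1-2\beta)^2|Wh|^2\le|e+h|^2 .$$
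Therefore $\|QW\|=\|WQ\|\le1$ near $0$.

(ii)⇒(i) is immediate.

(iii)⇒(iv). By (3.2), $D_X\tau_e=S_{e^\perp}X$. This vector is tangent, and by (iii) it is orthogonal to every $\tau_{e'}$. Thus
$$D_X\tau_e\in T_b\cap L^\perp,\qquad D_{\tau_e}\tau_e=0 . \tag{3.4}$$
The first relation shows that $C:=P_LP_{T_b}P_L$ is constant, which is the assertion about angles. The second shows that the integral curves of $\tau_e$ are the straight lines $t\mapsto b+t\tau_e(b)$.

Let $e_1,\dots,e_k$ be an orthonormal basis of the range of $C$ with $Ce_i=\lambda_ie_i$. The restriction of $P_L$ to $B$ has constant rank $k$. So $Z:=B\cap L^\perp$ is a submanifold near $0$. Its tangent space $T_z\cap L^\perp$ is the orthogonal complement in $T_z$ of the independent vectors $\tau_{e_i}(z)$.

The fields $\xi_i:=\tau_{e_i}/\lambda_i-e_i$ take values in $L^\perp$, are normal to $Z$, and are parallel by (3.4). The map (3.3) follows integral curves, so it takes values in $B$. Its derivative at $(0,0)$ is a bijection onto $T_0$, and the inverse function theorem gives (iv).

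(iv)⇒(iii). Since the $\xi_i$ are parallel, the tangent space of $B$ at the point (3.3) is the orthogonal sum of the tangent space of $Z$ at $z$ and $K_z:=\operatorname{span}\{e_i+\xi_i(z)\}$. It does not depend on $t$, so $\mathrm{II}(X,\cdot)=0$ for $X\in K_z$. Since $L$ is orthogonal to $Z$, every $\tau_e$ lies in $K_z$. □

The sets (3.3) are partial tubes in the sense of Carter and West [3]. Submanifolds that make a constant angle with a line are studied in [5]. A nonconvex example is a piece of a circular cone, away from its vertex, with $A$ a line parallel to the axis.

The vertex of the cone is no accident. The next proof uses completeness in the manner of the Hartman–Nirenberg cylinder theorem [8].

**Corollary 3.4** (splitting). *Suppose in addition that $B$ is a connected real-analytic submanifold without boundary, closed as a subset of $\mathcal H$. Then $V_\beta$ is firmly nonexpansive near $0$ if and only if*
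$$B=M+Z$$
*for a subspace $M$ and a set $Z\subset(L+M)^\perp$. If $B$ is compact, this means $B\subset L^\perp$.*

*Proof.* If $B$ has this form, then $\tau_e=P_Me\in M$ and Theorem 3.3(iii) holds.

Conversely, by analyticity (iii) holds on all of $B$. The bounded field $\tau_e$ has a global flow on the closed set $B$, given by $b\mapsto b+t\tau_e(b)$. Its derivative $I+tS_{e^\perp}$ must be injective for every real $t$. Since $S_{e^\perp}$ is symmetric, it vanishes. By (3.2), $\tau_e$ is constant.

Let $M:=\{\tau_e\mid e\in L\}$. Then $B+M=B$, so $B=M+Z$ with $Z:=B\cap M^\perp$. Each $e-\tau_e$ is a constant normal vector, and hence is orthogonal to the connected manifold $B\ni0$. It follows that $Z\perp L$. □

For such a set the problem is the product of two trivial ones: intersecting the subspaces $L$ and $M$, and intersecting $Z$ with one of its own points.

### 3.3. Product Spaces and Phase Retrieval.

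The product space formulation turns any finite family of sets into a pair with $A$ affine. Here rigidity needs neither smoothness nor finite dimension.

**Theorem 3.5** (product space). *Let $B_1,\dots,B_N$ be closed subsets of a Hilbert space $\mathcal K$, prox-regular at a common point $p$. Let $A$ be the diagonal of $\mathcal K^N$ and $B=B_1\times\dots\times B_N$. Then $V_\beta$ is firmly nonexpansive near $(p,\dots,p)$ if and only if each $B_i$ meets some ball about $p$ in a convex set.*

*Proof.* Sufficiency follows from the convex case, since near $p$ each $P_{B_i}$ is the projector onto a closed convex set.

For necessity, fix a unit vector $e\in\mathcal K$. For small $t>0$ let
$$h(t):=t^{-2}\sum_{j\ge2}\operatorname{dist}_{B_j}^2(p+te),\qquad u_j:=(I-P_{B_j})(p+te).$$
Then $0\le h\le N-1$, and (1.2) gives
$$\sum_{j\ge2}|R_{B_j}(p+te)-p|^2=\sum_{j\ge2}|te-2u_j|^2=(N-1)t^2-2t^3h'(t).$$
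Apply Lemma 3.2 at $(\xi,p,\dots,p)$ with increment $t(e,\dots,e)$. For $\xi$ and $\xi+te$ in a fixed small ball $U_1$ about $p$, we obtain
$$|R_{B_1}(\xi+te)-R_{B_1}\xi|^2\le t^2\big(1+2th'(t)\big).$$

Since $h$ is bounded, $\liminf_{t\downarrow0}th'(t)\le0$. The estimate is uniform in $\xi$, so we may chain it along any segment in $U_1$ with direction $e$ and let $t\downarrow0$ along a suitable sequence. As $e$ is arbitrary, $R_{B_1}$ is nonexpansive on $U_1$.

Comparing $\xi\in U_1$ with $b'\in B_1\cap U_1$ now gives $\langle\xi-P_{B_1}\xi,\,b'-P_{B_1}\xi\rangle\le0$. If $\xi$ is a convex combination of such points $b'$, this yields $\xi=P_{B_1}\xi$. So $B_1\cap U_1$ is convex, and the other sets are treated in the same way. □

In discrete phase retrieval, $B$ prescribes the magnitudes of Fourier coefficients. Near any of its points, in suitable orthogonal coordinates $\mathcal H=\mathcal H_0\oplus\mathbb C^n$, it has the form
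$$B_0\times\{z\in\mathbb C^n\mid |z_j|=m_j\text{ for all }j\},\qquad m_j>0, \tag{3.5}$$
with $B_0$ affine. The factor $\mathcal H_0$ collects the coefficients that are unmeasured, measured to be zero, or necessarily real. Support, reality and nonnegativity constraints all make $A$ a closed convex cone.

**Theorem 3.6** (phase retrieval). *Let $A$ be a closed convex cone, let $f\in A\cap B$, and let $B$ have the form (3.5) near $f$ with $n\ge1$. Then there is no $\beta\in\,]0,1[$ for which $V_\beta$ is firmly nonexpansive near $f$.*

*Proof.* Near $f$, $R_B$ is a continuous involution fixing $f$. If $QR_B$ were nonexpansive near $f$, we would therefore have
$$|Qz-Qz'|\le|R_Bz-R_Bz'|\quad\text{for }z,z'\text{ near }f. \tag{3.6}$$
Suppose that $|z_j|,|z_j'|>m_j$ for all $j$, and let $\omega_j$ be the angle between $z_j$ and $z_j'$. Direct calculation gives
$$|z-z'|^2-|R_Bz-R_Bz'|^2=4\sum_jm_j\big(|z_j|+|z_j'|-2m_j\big)(1-\cos\omega_j).$$
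To contradict (3.6), it suffices to find such points near $f$ with $\omega_1\ne0$ and $z-P_Az=z'-P_Az'$, because then $Qz-Qz'=z-z'$.

Fix a small $t>0$. If some $a\in A$ has $a_1\notin\mathbb Rf_1$, take $z=(1+t)f$ and $z'=z+sa$ with $s>0$ small. Both points lie in $A$.

Otherwise take $z$ close to $(1+t)f$ with $z_1\notin\mathbb Rf_1$. Put $a:=P_Az$ and again $z'=z+sa$. Then $0\ne a_1\in\mathbb Rf_1$, and $P_Az'=(1+s)a$ because $A$ is a cone.

In both cases $z-P_Az=z'-P_Az'$ and $a_1\notin\mathbb Rz_1$, so $\omega_1\neq0$. □

**Remark 3.7.** Suppose that $\mathcal H$ is Euclidean, $A=L$ is a subspace, and the solution is nondegenerate in the sense that $L\cap T_f=\{0\}$. Then $\nabla^2J(f)=\frac12(\Pi+I-P_{T_f})$ is positive definite. By Theorem 2.4, each $V_\beta$ is $\alpha$-averaged near $f$ for every $\alpha>1/2$. By Theorem 3.6, the value $1/2$ is not attained.

### 3.4. Limits of Rigidity.

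The following examples show that the restrictions in our statements are needed.

**Example 3.8** (a gap). Let $B=\{x\in\mathbb R^3\mid x_3=x_1^2-x_2^2\}$, which has reach $1/2$. Let $A=\mathbb R\times\{(0,-d)\}$ with $0\le d<1/2$, and let $f=0$. For $d=0$, Theorem 3.3 rules out firm nonexpansiveness for every $\beta$. For $d>0$ and $\sigma:=2\gamma d<1$, formula (3.1) gives
$$(QR_B)'(x_\beta)=\operatorname{diag}\Big(\frac{1-\sigma}{1+\sigma},\ \frac{1-\gamma}{1+\gamma}\cdot\frac{1+\sigma}{1-\sigma},\ -\frac{1-\gamma}{1+\gamma}\Big).$$
Its norm is less than one if $2\gamma^2d<1$, and greater than one if $2\gamma^2d>1$. So an arbitrarily small gap restores firm nonexpansiveness, on an interval of parameters that ends before the fixed point leaves the reach of $B$.

**Example 3.9** (an inequality constraint). Take $d=0$ above and replace $B$ by $\{x\mid x_3\ge x_1^2-x_2^2\}$. In the interior of $B$ we have $R_B=I$. At a point outside $B$, at distance $t$ from it, $W=R_B'$ satisfies
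$$I-QW^2Q=4\beta(1-\beta)\Pi-4QS_uP_{T_b}Q+O(t^2).$$
Near $0$ the $(1,1)$ entry is at least $4t$, the rest of the first row is $O(t)$, and the remaining block is uniformly positive definite. So the matrix is positive semidefinite, and $V_\beta$ is firmly nonexpansive near $0$.

**Example 3.10** (a curved $A$). Let $B$ be the unit circle, and let $A$ be a disc of radius $a<1$ touching it from inside at $f$. Outside the circle, $QR_B$ is locally nonexpansive. For $x$ near $f$ with $|x|=1-t<1$, we have $\operatorname{dist}_A(R_Bx)\ge t$, and so
$$\|(QR_B)'(x)\|\le\Big(1-\frac{2\beta t}{a+t}\Big)\frac{1+t}{1-t}=1+2t\Big(1-\frac\beta a\Big)+O(t^2),$$
with equality on the common normal. Thus $V_\beta$ is firmly nonexpansive near $f$ for $\beta>a$, but not for $\beta<a$. On $A$ we have $J=\frac14(1-|x|)^2$, which is not convex near $f$. So Theorems 2.4, 3.1 and 3.3 do not extend to arbitrary convex $A$.

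## 4. Conclusion and Open Problems.

At a common point of an affine set and a prox-regular set, the RAAR mapping is locally nonexpansive exactly when the least squares objective is locally convex. That condition is enough for the convergence argument of [12]. Firm nonexpansiveness asks for much more. At such points it excludes all closed connected analytic manifolds in Euclidean space except split cylinders, and all product space problems that are not locally convex. It also fails at exact solutions of phase retrieval, in the setting of Theorem 3.6.

Three questions remain. For curved $A$ we have a necessary condition, Theorem 2.1, but no geometric characterization. For inconsistent problems, Corollary 2.5 covers $\beta<1/2$, and we do not know the largest range of $\beta$ in which convexity of $J$ implies convergence. Finally, Theorem 3.6 says nothing about fixed points with a nonzero gap. In view of Example 3.8, it would be interesting to know which noisy phase retrieval data make the RAAR mapping firmly nonexpansive there.
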